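# The cost of a functional response in polynomial regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a source condition, polynomial regression on a functional predictor converges at the same rate for functional and for scalar responses. We show that this fails when the regression polynomial is only assumed to be bounded on the unit ball. For every degree $p\ge2$, with predictor and response eigenvalues bounded by $i^{-b}$ and $i^{-a}$, we determine the minimax prediction risk up to constants. With independent noise, a finite $a$ gives the scalar rate exactly when $b>p$ and $a\ge 1+b(b-1)/(b-p)$. With heteroscedastic noise, no finite $a$ does. One adaptive estimator attains all the rates, whereas on noisy data spectral regularization attains them if and only if $a\le b$.

## 1. Introduction

This paper asks how much more data a polynomial model needs to predict a curve than to predict a number.

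### 1.1. Polynomial Regression Model

Let $H=L^2(S_1)$ and $K=L^2(S_2)$, where $S_1,S_2$ are compact intervals. The function-on-function polynomial model of degree $p$ is $Y=F(X)+\epsilon$, with

$$F(x)(t)=\beta_0(t)+\sum_{q=1}^p\int_{S_1^q}\beta_q(t,s_1,\dots,s_q)\,x(s_1)\cdots x(s_q)\,ds. \tag{1.1}$$

For scalar responses, the quadratic case goes back to Yao and Müller [17], and Holzleitner and Pereverzyev [7] treated every degree. Gupta and Sivananthan [5] extended the theory to functional responses and obtained the same rates as in the scalar case. This agreement also occurs in linear and kernel regression [11, 12].

These results rest on source conditions, which are Hilbert–Schmidt constraints: all coordinates of the response share one square-summable budget of coefficients. We replace the source condition by a bound on the usual norm of a polynomial,

$$\sup_{\|x\|\le1}\|F(x)\|\le1. \tag{1.2}$$

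Up to scaling, this class contains every source class of [5]. Condition (1.2) also makes sense for polynomials without square-integrable kernels, such as $\|x\|^2x$ or $x(t)\int_0^tx(s)\,ds$ on $[0,1]$. Is a functional response still free under (1.2), and if not, what does it cost?

The closest work is in operator learning. For linear maps, Jin, Lu, Blanchet and Ying [8] found rates that depend on both the input and the output space under weighted Hilbert–Schmidt constraints. Chen and Sanz-Alonso [2] treated linear maps in Sobolev operator norms, and minimax rates for holomorphic classes are studied in [6]. For Lipschitz maps no algebraic rate is possible [1]. In that setting Liu [10] showed, for known product designs, that scalar and infinite-dimensional responses give different powers of $\log n$. To our knowledge, the rates under (1.2) have not been determined for any $p\ge2$, even for a scalar response.

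### 1.2. Contribution

Suppose the second moment operators of $X$ and $Y$ have eigenvalues at most $i^{-b}$ and $i^{-a}$, where $b>1$ and $1\le a\le\infty$. The value $a=\infty$ is the scalar model, and $a=1$ only normalizes the response. Put

$$\theta=\frac{b-1}{\max\{a,b\}-1}\in[0,1],\qquad \alpha=\frac{b-1}{b+p-2+\theta},\qquad \kappa=\frac{p}{b+p-1}.$$

*(i)* We prove that the minimax squared prediction risk has the following order (Theorems 3.2 and 4.4).

| Noise | Rate |
|---|---|
| none | $\rho_n^{0}=n^{-\alpha}$ |
| independent of $X$ | $\rho_n^{\rm ind}=n^{-\alpha}+n^{-b/(b+p)}$ |
| heteroscedastic | $\rho_n^{\rm het}=n^{-\alpha}+n^{-(b-\theta)/(b+p-\theta)}$ |

There are two exceptions, which we include in the definitions. If $\theta=0$ and $b=p$, then $\rho_n^{\rm ind}=n^{-1/2}\log n$. If $\theta<1$ and $b=p+\theta$, then $\rho_n^{\rm het}=n^{-1/2}\log n$.

*(ii)* We attain these rates with one estimator built from principal components and ridge regressions. It needs only a bounded conditional noise variance, and it knows neither $a$, $b$, the eigenfunctions nor the type of noise (Corollary 3.4).

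*(iii)* We show that the best rate of the regularization schemes of [5, 7, 11], with an a priori parameter, is exactly $n^{-\alpha/(\alpha+\kappa)}$ on noisy data (Theorems 3.1 and 4.5). For $a>b$ this is slower than the minimax rate by a power of $n$, so no sharper analysis of those schemes could give (i).

### 1.3. Notations

Throughout, $p\ge2$ and $n$ is large. Constants in $\lesssim$ and $\asymp$ depend only on $p,a,b$, and in Theorem 4.5 also on the regularization family. We write $[d]=\{1,\dots,d\}$ and $u\otimes v$ for the operator $\langle v,\cdot\rangle u$. Projections are orthogonal. The eigenvalues of a positive compact operator $C$ are $\mu_1(C)\ge\mu_2(C)\ge\cdots$. For a random vector $Z$, let $C_Z=\mathbb E[Z\otimes Z]$ and

$$\tau_Z(d)=\sum_{i>d}\mu_i(C_Z)=\min_{\dim M\le d}\mathbb E\operatorname{dist}(Z,M)^2 .$$

The risk of an estimator is $\mathcal E(\hat F)=\mathbb E\|\hat F(X)-F(X)\|^2$, where $X$ is independent of the data.

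### 1.4. Organization

Section 2 defines the estimators. Section 3 gives the assumptions and upper bounds, followed by the lemmas they use. Section 4 proves the lower bounds.

## 2. Model and Preliminaries

A continuous polynomial of degree at most $p$ is a map $F(x)=\sum_{q=0}^pT_q(x,\dots,x)$, where each $T_q:H^q\to K$ is bounded, symmetric and $q$-linear. Let

$$\mathbb F=\bigoplus_{q=0}^pH^{\otimes q},\qquad \chi(x)=(1,x,\dots,x^{\otimes p}).$$

Then $\|\chi(x)\|^2\le p+1$ on the unit ball. Model (1.1) is the case $F=W\chi$ with $W:\mathbb F\to K$ Hilbert–Schmidt.

For a projection $P$ of rank $d\ge1$, the subspace $\mathbb F(P)=\bigoplus_q(PH)^{\otimes q}$ has dimension $\lesssim d^p$. The projection of $\chi(x)$ onto it is $\chi(Px)$. Hence, for $\|x\|\le1$,

$$\|\chi(x)-\chi(Px)\|^2=\sum_{q=1}^p\big(\|x\|^{2q}-\|Px\|^{2q}\big)\le p^2\|x-Px\|^2. \tag{2.1}$$

**Spectral regularization.** Given independent observations $(X_i,Y_i)$, let $\Gamma_n=\frac1n\sum_i\chi(X_i)\otimes\chi(X_i)$. The estimator of [5] predicts by

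$$\hat F_\lambda=\hat W_\lambda\chi,\qquad \hat W_\lambda=\frac1n\sum_{i=1}^nY_i\otimes g_\lambda(\Gamma_n)\chi(X_i). \tag{2.2}$$

Here $(g_\lambda)$ is a regularization family: for some $A,B,D,\nu>0$ and all $0<t\le p+1$,

$$|tg_\lambda(t)|\le A,\qquad |g_\lambda(t)|\le B/\lambda,\qquad |1-tg_\lambda(t)|\,t^\nu\le D\lambda^\nu. \tag{2.3}$$

Tikhonov regularization is the choice $g_\lambda(t)=(t+\lambda)^{-1}$.

**A multilevel estimator.** The idea of giving each block of outputs its own ridge penalty comes from [8]. Here the penalty also varies over blocks of inputs, and both sets of blocks are learned. The parameters are an integer $J$, integers $1\le k_0\le\dots\le k_J$, and penalties $\lambda_{jl}\ge1/n$ for $0\le j,l\le J$. We use three independent samples of size $n$, which affects only constants.

1. Let $P_j$ project onto the $2^{j+1}$ leading eigenvectors of $\sum_iX_i\otimes X_i$, computed from the first sample. Set $E_0=\mathbb F(P_0)$ and $E_j=\mathbb F(P_j)\ominus\mathbb F(P_{j-1})$. Let $\chi_j(x)$ be the projection of $\chi(x)$ onto $E_j$.

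2. Let $Q_l$ project onto the $2k_l$ leading eigenvectors of $S_Y=\sum_iY_i\otimes Y_i$, computed from the second sample. Set $\Delta_l=Q_l-Q_{l-1}$, with $Q_{-1}=0$. Define
$$\|y\|_*^2=\langle y,(S_Y+I)^{-1}y\rangle\le\|y\|^2,\qquad Y^\circ=Y\mathbf 1\{\|Y\|_*\le1\}.$$

3. For each $l$, use the third sample to find the operators $\hat W_{jl}:E_j\to K$ that minimize
$$\frac1n\sum_{i=1}^n\Big\|\Delta_lY_i^\circ-\sum_{j=0}^JW_{jl}\chi_j(X_i)\Big\|^2+\sum_{j=0}^J\lambda_{jl}\|W_{jl}\|_{HS}^2 .$$

The estimator is $\hat F=\sum_{j,l}\hat W_{jl}\chi_j$. Ties between eigenvalues are broken by a fixed rule, so the projections are nested. Step 3 consists of $J+1$ kernel ridge regressions, and the norm in (1.2) is never computed.

## 3. Main Results

### 3.1. Boundedness condition

**Assumption 1.** $\|X\|\le1$ almost surely, and $F$ is a continuous polynomial of degree at most $p$ satisfying (1.2).

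**Assumption 2.** $\mathbb E[\epsilon\mid X]=0$ and $\mathbb E[\|\epsilon\|^2\mid X]\le1$.

**Assumption 3.** $\mu_i(C_X)\le i^{-b}$ and $\mu_i(C_Y)\le i^{-a}$ for all $i$. For $a=\infty$ the second condition means that $C_Y$ has rank and norm at most one.

Other constants in these assumptions give the same rates, by rescaling $X$ and $Y$. Since $C_X$ is a compression of $\Gamma=C_{\chi(X)}$, our condition on $X$ follows, up to a constant, from the eigenvalue condition on $\Gamma$ in [5].

Let $\mathcal M^{\rm het}$ be the set of laws of $(X,Y)$ satisfying Assumptions 1–3. Let $\mathcal M^{\rm ind}$ be the subset where $\epsilon$ is independent of $X$, and $\mathcal M^0$ the subset where $\epsilon=0$. The worst case is taken over the law of $X$ as well as over $F$, so a particular design may allow faster rates.

We begin with Tikhonov regularization. Lemmas 3.6–3.8, which the proofs use, are at the end of the section.

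**Theorem 3.1.** *For $1/n\le\lambda\le1$, the Tikhonov estimator satisfies*
$$\sup_{\mathcal M^{\rm het}}\mathcal E(\hat F_\lambda)\lesssim\lambda^\alpha+n^{-1}\lambda^{-\kappa},\qquad \sup_{\mathcal M^{0}}\mathcal E(\hat F_\lambda)\lesssim\lambda^\alpha .$$
*In particular, $\lambda=n^{-1/(\alpha+\kappa)}$ gives the rate $n^{-\alpha/(\alpha+\kappa)}$.*

*Proof.* Let $P$ project onto the $d=\lceil\lambda^{-1/(b+p-2+\theta)}\rceil$ leading eigenvectors of $C_X$. If $\theta<1$, let $Q$ project onto the $\lceil d^\theta\rceil$ leading eigenvectors of $C_Y$. If $\theta=1$, let $Q=I$.

By Lemma 3.6, $QF(Px)=W'\chi(x)$ with $\|W'\|_{HS}^2\lesssim d^{p-1+\theta}$. By the same lemma and Jensen's inequality, $r=F(X)-QF(PX)$ satisfies
$$\mathbb E\|r\|^2\lesssim\mathbb E\|X-PX\|^2+\mathbb E\|Y-QY\|^2\lesssim d^{1-b}.$$

Apply Lemma 3.8 with $\phi=\chi(X)/\sqrt{n\lambda}$, $V=\sqrt{n\lambda}\,W'$ and $\xi=\epsilon$. Use option (b) with $M=\mathbb F(P')$, where $P'$ projects onto the $d'=\lceil\lambda^{-1/(b+p-1)}\rceil$ leading eigenvectors of $C_X$. By (2.1),
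$$\mathcal E(\hat F_\lambda)\lesssim\big(\lambda d^{p-1+\theta}+d^{1-b}\big)+\Big(\frac{(d')^p}{n}+\frac{(d')^{1-b}}{n\lambda}\Big)\lesssim\lambda^\alpha+n^{-1}\lambda^{-\kappa}.$$
The second bracket is absent when $\epsilon=0$. Finally, $\alpha+\kappa\ge1$, with equality exactly when $\theta=1$, so the stated choice of $\lambda$ is allowed. ∎

To tune the multilevel estimator, put $\pi_j=2^{-j(b-1)}$, $k_j=\lceil2^{j\theta}\rceil$ and
$$j_1=\Big\lfloor\frac{\log_2n}{b+p}\Big\rfloor\ \le\ j_0=\Big\lfloor\frac{\log_2n}{b+p-\theta}\Big\rfloor\ \le\ J=\Big\lfloor\frac{\log_2n}{b+p-2+\theta}\Big\rfloor .$$
Let $\lambda_j=n^{-1/2}2^{-j(b+p-2+\theta)/2}$, which is at least $1/n$ for $j\le J$. Define
$$u_j=\lambda_j2^{j(p-1+\theta)}=\frac{\pi_j}{n\lambda_j}=n^{-1/2}2^{j(p+\theta-b)/2}. \tag{3.1}$$
This sequence is geometric, with
$$u_{j_0}\asymp\frac{2^{j_0p}}n\asymp n^{-\frac{b-\theta}{b+p-\theta}},\qquad u_J\asymp\pi_J\asymp n^{-\alpha},\qquad \sum_{j=j_0}^Ju_j\asymp\rho_n^{\rm het}. \tag{3.2}$$
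The logarithm in $\rho_n^{\rm het}$ arises when the sequence is constant and $J-j_0\asymp\log n$.

Write $\lambda_j',u_j'$ for the same expressions with $\theta$ replaced by $0$. We use two arrays of penalties:
$$\text{(I)}\quad\lambda_{jl}=\lambda_{\max\{j,l,j_0\}},\qquad\qquad\text{(II)}\quad\lambda_{jl}=\frac1n+\sqrt{\frac{\pi_l}{k_l}}\;\lambda'_{\max\{j,j_1\}} .$$

**Theorem 3.2.** *For each $\bullet\in\{0,{\rm ind},{\rm het}\}$ there is an estimator with $\sup_{\mathcal M^\bullet}\mathcal E(\hat F)\lesssim\rho_n^\bullet$. It can be chosen as follows.*

- *If $\bullet=0$ or $\theta=1$, take Tikhonov regularization with $\lambda=1/n$.*
- *If $\bullet={\rm ind}$, $0<\theta<1$ and $b\ge p+\theta$, take the multilevel estimator with penalties* (II).
- *Otherwise, take the multilevel estimator with penalties* (I).

*Proof.* The first case follows from Theorem 3.1, so let $\theta<1$. If $\theta=0$ or $b<p+\theta$, then $\rho_n^{\rm ind}\asymp\rho_n^{\rm het}$. It therefore suffices to treat (I) on $\mathcal M^{\rm het}$, and (II) on $\mathcal M^{\rm ind}$ in the stated range.

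*Accuracy of the projections.* For $j\le J$ we have $k_j\le2^j\le n\pi_j$, because $p\ge2$. Assumption 3 gives $\tau_X(2^j)+\tau_Y(k_j)\lesssim\pi_j$. With $G=\{\|Y\|_*\le1\}$, Lemma 3.7 yields
$$\mathbb E\|X-P_jX\|^2\lesssim\pi_j,\qquad \mathbb E\frac{\|Y-Q_jY\|^2}{1+\|Y\|_*^2}\lesssim\pi_j,\qquad \mathbb P(G^c)\lesssim\pi_J. \tag{3.3}$$
Let $\mathbb E'$ denote expectation given the first two samples. We have $F(X)=\mathbb E'[Y\mid X]$ and $\mathbb E'[1+\|Y\|_*^2\mid X]\le3$. So (3.3), together with (2.1) and the conditional Cauchy–Schwarz inequality respectively, gives
$$\mathbb E\|\chi_j(X)\|^2\lesssim\pi_j,\qquad \mathbb E\|(I-Q_j)F(X)\|^2\lesssim\pi_j. \tag{3.4}$$

*The trimmed noise.* Write $Y^\circ=F(P_JX)+\xi+r$, where
$$\xi=\epsilon\mathbf 1_G-\mathbb E'[\epsilon\mathbf 1_G\mid X],\qquad r=F(X)-F(P_JX)-F(X)\mathbf 1_{G^c}-\mathbb E'[\epsilon\mathbf 1_{G^c}\mid X].$$
By Lemma 3.6, Assumption 2 and (3.3), $\mathbb E\|r\|^2\lesssim\pi_J$. Put
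$$v_l(X)=\mathbb E'[\|\Delta_l\xi\|^2\mid X],\qquad s_l=\mathbb E'\big[\|\Delta_l\epsilon\|^2\mathbf 1\{\|\epsilon\|_*\le2\}\big].$$
On $G$ we have $\|\epsilon\|_*\le2$. Hence
$$\sum_lv_l(X)\le1,\qquad \mathbb E'v_l(X)\le s_l,\qquad\text{and on }\mathcal M^{\rm ind},\quad v_l(X)\le s_l. \tag{3.5}$$
Moreover, $\|\epsilon\|_*\le2$ implies $\|Y\|_*\le3$. For $l\ge1$ we have $\Delta_l\preceq I-Q_{l-1}$, so
$$\mathbb Es_l\le2\,\mathbb E\|(I-Q_{l-1})F(X)\|^2+20\,\mathbb E\frac{\|Y-Q_{l-1}Y\|^2}{1+\|Y\|_*^2}\lesssim\pi_l. \tag{3.6}$$
The bound $\mathbb Es_l\lesssim\pi_l$ also holds for $l=0$, since $s_0\le1$.

*Error decomposition.* Let $W_j$ be the restriction to $E_j$ of the map $W$ of Lemma 3.6. Then $F(P_Jx)=\sum_jW_j\chi_j(x)$, and
$$\sum_{j'\le j}\sum_{l'\le l}\|\Delta_{l'}W_{j'}\|_{HS}^2\lesssim k_l2^{j(p-1)}. \tag{3.7}$$
The $l$-th regression in Step 3 has the form in Lemma 3.8, with
$$\phi_l=\bigoplus_j(n\lambda_{jl})^{-1/2}\chi_j(X),\qquad V=\big((n\lambda_{jl})^{1/2}\Delta_lW_j\big)_j .$$
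Here $\|\phi_l\|^2\le p+1$, because $\lambda_{jl}\ge1/n$. Different regressions have orthogonal outputs, and their targets add up to $Q_JF(P_JX)$. By (3.3) and (3.4), this differs from $F(X)$ by $O(\pi_J)$ in mean square. Applying Lemma 3.8 under $\mathbb E'$ and summing gives
$$\mathcal E(\hat F)\lesssim\pi_J+\underbrace{\mathbb E\sum_{j,l}\lambda_{jl}\|\Delta_lW_j\|_{HS}^2}_{\text{Term-1}}+\text{Term-2},$$
where Term-2 is the expected sum of the noise terms $\mathcal V$ of that lemma.

*Penalties* (I). Group the pairs $(j,l)$ by $m=\max\{j,l,j_0\}$. By (3.7) and (3.1), Term-1 is $\lesssim\sum_{m=j_0}^Ju_m$.

The regressions with $l\le j_0$ have equal penalties. By linearity they form a single regression with response $Q_{j_0}Y^\circ$ and conditional noise variance at most $1$. Option (b) with $M=\mathbb F(P_{j_0})$ bounds its contribution to Term-2 by a multiple of
$$\frac{2^{j_0p}}n+\sum_{j=j_0+1}^J\frac{\pi_j}{n\lambda_j}\lesssim\sum_{j=j_0}^Ju_j .$$
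For $l>j_0$ we use option (a) and the inequality
$$\|\phi_l\|^2\le\frac{p+1}{n\lambda_l}+\sum_{j=j_0+1}^J\frac{\|\chi_j(X)\|^2}{n\lambda_j}.$$
Multiply it by $v_l(X)$ and sum over $l>j_0$. Use $\mathbb Ev_l(X)\lesssim\pi_l$ in the first part and $\sum_lv_l\le1$ in the second. Both parts have expectation $\lesssim\sum_{j=j_0}^Ju_j$. By (3.2), $\mathcal E(\hat F)\lesssim\rho_n^{\rm het}$.

*Penalties* (II). Now $b>p$ and $b-1-\theta\ge1$, so
$$\sum_{j\ge j_1}u_j'\asymp\frac{2^{j_1p}}n\asymp n^{-b/(b+p)},\qquad \sum_l\sqrt{\pi_lk_l}\lesssim1.$$
By (3.7),
$$\text{Term-1}\lesssim\frac{k_J2^{J(p-1)}}n+\sum_l\sqrt{\pi_lk_l}\sum_{j\ge j_1}u_j'\lesssim\pi_J+n^{-b/(b+p)}.$$
For Term-2, use option (b) with $M=\mathbb F(P_{j_1})$ and $v_l\le s_l$. The variable $s_l$ depends only on the second sample and $\mathbb E'\|\chi_j(X)\|^2$ only on the first, so they are independent. By (3.4) and (3.6),
$$\text{Term-2}\lesssim\sum_l\pi_l\Big(\frac{2^{j_1p}}n+\sqrt{\frac{k_l}{\pi_l}}\sum_{j>j_1}u_j'\Big)\lesssim n^{-b/(b+p)}.$$
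Thus $\mathcal E(\hat F)\lesssim\rho_n^{\rm ind}$. ∎

Theorem 4.4 shows that these bounds are sharp, and we can answer the question of the introduction.

**Corollary 3.3.** *For a noisy scalar response, the minimax rate is $n^{-(b-1)/(b+p-2)}$ if $b<p$, $n^{-1/2}\log n$ if $b=p$, and $n^{-b/(b+p)}$ if $b>p$. For $a<\infty$ the following hold.*

1. *On $\mathcal M^{\rm ind}$, the scalar rate is attainable if and only if $b>p$ and $a\ge1+\frac{b(b-1)}{b-p}$.*
2. *On $\mathcal M^{\rm het}$, the minimax rate is slower than the scalar rate by a power of $n$.*
3. *If $a\le b$, all three classes have the rate $n^{-(b-1)/(b+p-1)}$. For $b<p+1$, this is the scalar rate in degree $p+1$.*

*Proof.* A finite $a$ means $\theta>0$. Both $\alpha$ and $(b-\theta)/(b+p-\theta)$ decrease strictly in $\theta$, and $\alpha\ge b/(b+p)$ is equivalent to $\theta\le(b-p)/b$. These facts give the first two statements. The third is the case $\theta=1$. ∎

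**Corollary 3.4.** *There is one estimator, depending only on $p$ and the data, with $\sup_{\mathcal M^\bullet}\mathcal E(\hat F)\lesssim\rho_n^\bullet$ for all $a,b$ and all three classes.*

*Proof.* As candidates take Tikhonov regularization with $\lambda=1/n$ and the multilevel estimators (I) and (II). Tune the latter for all $(b',\theta')$ in a grid of mesh $1/\log n$ in $(1,\log n]\times[0,1)$. This gives $L=O(\log^3n)$ candidates.

If $\theta<1$, moving $(b,\theta)$ to a nearest grid point changes $J,j_0,j_1$ by $O(1)$ and each $k_l,\lambda_{jl}$ by a bounded factor. The proof of Theorem 3.2 uses only the orders of these quantities, the bound $\lambda_{jl}\ge1/n$ and the pattern of equal penalties. All are preserved, so some candidate attains $\rho_n^\bullet$.

Project the values of each candidate onto the unit ball of $K$, which cannot increase its risk. Call the results $F_1,\dots,F_L$, and select the one, $F_{\hat m}$, with least squared error on a fourth sample. Condition on the first three samples. Let $R_m$ be the risk of $F_m$, and let $\hat R_m$ be the empirical mean of $\|Y-F_m(X)\|^2-\|\epsilon\|^2$. It has mean $R_m$ and variance at most $8R_m/n$.

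Since $(|z|-R/2)_+\le z^2/(2R)$ for $R>0$, the variable $e_m=(|\hat R_m-R_m|-R_m/2)_+$ has mean at most $4/n$. From $\hat R_{\hat m}\le\hat R_m$ we get $R_{\hat m}\le3R_m+2e_m+2e_{\hat m}$. Therefore $\mathbb ER_{\hat m}\le3\min_mR_m+16L/n$, and $L/n=o(n^{-\alpha})$. ∎

**Remark 3.5.** Take $p=2$. For $b=2$, the decay of Brownian motion, the scalar rate is $n^{-1/2}\log n$, while a response with the same decay has rate $n^{-1/3}$. For $b=4$ and $a=7$, the rate is $n^{-2/3}$ with independent noise and $n^{-7/11}$ with heteroscedastic noise. Spectral regularization gives $n^{-5/8}$ in both cases.

We now prove the three lemmas. The first is the standard comparison of the Hilbert–Schmidt and spectral norms of a tensor (see [9]). It explains why the response matters: one of the $p+1$ indices of the coefficient tensor is free of charge, and for a low-dimensional response it can be an input index.

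**Lemma 3.6.** *Under Assumption 1, $\|F(x)-F(x')\|\lesssim\|x-x'\|$ on the unit ball. There is a linear map $W$ on the algebraic tensors in $\mathbb F$ such that $F=W\chi$ and, for projections $P,Q$ of ranks $d,k\ge1$,*
$$\|W|_{\mathbb F(P)}\|_{HS}^2\lesssim d^p,\qquad \|QW|_{\mathbb F(P)}\|_{HS}^2\lesssim kd^{p-1}.$$

*Proof.* The coefficients of $t\mapsto F(tx)$ are fixed linear combinations of its values at $p+1$ points of $[-1,1]$. By (1.2) and polarization, $\|T_q\|\lesssim1$. This gives the Lipschitz bound.

Set $W(x_1\otimes\dots\otimes x_q)=T_q(x_1,\dots,x_q)$, and let $(e_i)$ be an orthonormal basis of $PH$. Each of the $O(d^p)$ basis tensors has an image of norm $O(1)$, which gives the first estimate. For a unit vector $y$ and fixed $i_1,\dots,i_{q-1}$, Bessel's inequality gives
$$\sum_{i_q}\langle T_q(e_{i_1},\dots,e_{i_q}),y\rangle^2\le\|T_q\|^2 .$$
Summing over the other indices and over an orthonormal basis of $QK$ gives the second. ∎

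The next two proofs use the exchangeability argument of Forster and Warmuth [4] and Mourtada and Rosasco [13]. Bounds like Lemma 3.7 are known under sub-Gaussian assumptions [14]. The denominator lets us work with two moments.

**Lemma 3.7.** *Let $Z,Z_1,\dots,Z_n$ be independent, identically distributed and square integrable. Put $S'=\sum_iZ_i\otimes Z_i$ and $\|z\|_*^2=\langle z,(S'+I)^{-1}z\rangle$. If $\Pi$ projects onto the $2d$ leading eigenvectors of $S'$, then*
$$\mathbb E\frac{\|Z-\Pi Z\|^2}{1+\|Z\|_*^2}\le\frac{2d}n+4\tau_Z(d),\qquad \mathbb E\frac{\|Z\|_*^2}{1+\|Z\|_*^2}\le\frac dn+\tau_Z(d).$$

*Proof.* Let $S=S'+Z\otimes Z$ and $T=\sum_{i>d}\mu_i(S)$. Comparison with the leading $d$-dimensional eigenspace of $C_Z$ gives $\mathbb ET\le(n+1)\tau_Z(d)$.

Put $u(t)=\langle Z,(S'+t)^{-1}Z\rangle$. By the Sherman–Morrison formula, $u(t)/(1+u(t))=\langle Z,(S+t)^{-1}Z\rangle$. If $t>0$ is a function of $S$, exchangeability gives
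$$\mathbb E\frac{t\,u(t)}{1+u(t)}=\frac1{n+1}\mathbb E\sum_i\frac{t\mu_i(S)}{\mu_i(S)+t}\le\frac{\mathbb E[dt+T]}{n+1}.$$
The choice $t=1$ proves the second claim. For the first, take $t=\max\{1,\mu_{2d}(S)\}$. Then $dt\le d+T$ and $u(t)\le\|Z\|_*^2$. Also $t\ge\mu_{2d+1}(S')$, so $\|Z-\Pi Z\|^2\le2t\,u(t)$. ∎

**Lemma 3.8.** *Let $Z=V\phi+\xi+r$, where $V$ is Hilbert–Schmidt, $\phi$ is a function of $X$ with $\|\phi\|^2\le p+1$, and $\xi,r$ are square integrable with $\mathbb E[\xi\mid X]=0$. Put $v(X)=\mathbb E[\|\xi\|^2\mid X]$. Given $n$ independent copies, let $\hat V$ minimize $\sum_i\|Z_i-U\phi_i\|^2+\|U\|_{HS}^2$ over $U$. Then*
$$\mathbb E\|(\hat V-V)\phi\|^2\lesssim\frac{\|V\|_{HS}^2}n+\mathbb E\|r\|^2+\mathcal V,$$
*where $\mathcal V$ is either of the following:*

(a) $\mathbb E[v(X)\|\phi\|^2]$;

(b) $\|v\|_\infty\big(\dim M/n+\mathbb E\operatorname{dist}(\phi,M)^2\big)$, *for any finite-dimensional subspace $M$.*

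*Proof.* Take $n+1$ copies. Put $S=\sum_i\phi_i\otimes\phi_i$ and $h_{ik}=\langle\phi_i,(S+I)^{-1}\phi_k\rangle$, so that $0\preceq h\preceq I$. Let $\hat V^{(i)}$ be the estimator that omits the $i$-th copy. The Sherman–Morrison formula gives $1-h_{ii}\ge1/(p+2)$ and $(1-h_{ii})\hat V^{(i)}\phi_i=\sum_{k\ne i}h_{ik}Z_k$. Thus
$$(1-h_{ii})(\hat V^{(i)}-V)\phi_i=-V(S+I)^{-1}\phi_i+\sum_{k\ne i}h_{ik}r_k+\sum_{k\ne i}h_{ik}\xi_k .$$
We sum the squared norm of each term over $i$.

- The first gives $\operatorname{tr}\big(VS(S+I)^{-2}V^*\big)\le\|V\|_{HS}^2$.
- The second gives at most $\sum_k\|r_k\|^2$, since $-I\preceq h-\operatorname{diag}h\preceq I$.
- Given the $X_k$, the third has mean at most $\sum_k(h^2)_{kk}v(X_k)\le\sum_kh_{kk}v(X_k)$.

By exchangeability, the claim holds with $\frac1{n+1}\mathbb E\sum_kh_{kk}v(X_k)$ in place of $\mathcal V$. Option (a) follows from $h_{kk}\le\|\phi_k\|^2$. For (b), use $S(S+I)^{-1}\preceq I$ on $M$ and $S(S+I)^{-1}\preceq S$ on $M^\perp$. This gives $\operatorname{tr}h\le\dim M+\sum_k\operatorname{dist}(\phi_k,M)^2$. ∎

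## 4. Lower Bounds

We use Assouad's method [16, Chapter 2], which calls for many points at which a bounded polynomial can take arbitrary signs. Two standard facts are needed.

- **Sauer–Shelah lemma** [15]. If $\mathcal G\subset\{\pm1\}^{N}$ has more than $\sum_{i<m}\binom Ni$ elements, then $\mathcal G$ takes all sign patterns on some set of $m$ coordinates.
- **Bretagnolle–Huber inequality** [16, Lemma 2.6]. For probability measures $P,Q$ with Kullback–Leibler divergence $\mathcal K(P,Q)$, we have $\int\min(dP,dQ)\ge\frac12e^{-\mathcal K(P,Q)}$.

Fix an orthonormal sequence $(f_t)$ in $K$.

### 4.1. Interpolation by bounded polynomials

The next proof combines a net argument of Kahane–Salem–Zygmund type with the Sauer–Shelah lemma, used as in Elton [3].

**Lemma 4.1.** *Let $k,m,d$ be positive integers with $km\le d$. There are $N\in[\frac12kmd^{p-1},kmd^{p-1}]$ distinct unit vectors $x_i\in\mathbb R^{pd}$ and vectors $y_i\in\{f_1,\dots,f_k\}$ with the following property. For every $\omega\in\{\pm1\}^N$, some $p$-homogeneous polynomial $F_\omega$ satisfies*
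$$\|F_\omega(x)\|\le\|x\|^p\ \text{ for all }x,\qquad F_\omega(x_i)=c_pm^{-1/2}\omega_iy_i\ \text{ for all }i,$$
*where $c_p>0$ depends only on $p$.*

*Proof.* For each $\iota\in[d]^{p-1}$, take a uniformly random orthonormal system $(z_{\iota ts})_{t\in[k],s\in[m]}$ in $\mathbb R^d$, independently over $\iota$. For signs $\omega_{\iota ts}$, define a multilinear form on $(\mathbb R^d)^p\times\mathbb R^k$ by
$$T_\omega(x^1,\dots,x^p,y)=\sum_\iota x^1_{\iota_1}\cdots x^{p-1}_{\iota_{p-1}}\Big\langle\sum_{t,s}\omega_{\iota ts}y_tz_{\iota ts},\,x^p\Big\rangle .$$

Fix $\omega$ and unit arguments. The vectors $\sum_{t,s}\omega_{\iota ts}y_tz_{\iota ts}$ are independent and uniform on the sphere of radius $\sqrt m$. Their inner products with $x^p$ are therefore sub-Gaussian with variance proxy $m/d$. The squares of their coefficients sum to one, so
$$\mathbb P\big(|T_\omega(x^1,\dots,x^p,y)|>C\sqrt m\big)\le2e^{-C^2d/2}.$$
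Each of the $p+1$ unit spheres has a $\frac1{2(p+1)}$-net with at most $(4p+5)^d$ points, and $\|T_\omega\|$ is at most twice the maximum of $|T_\omega|$ over these nets. For a suitable $C=C(p)$, a union bound gives $\|T_\omega\|\le2C\sqrt m$ with probability at least $3/4$.

By Fubini's theorem, we can fix the systems so that this bound holds for at least three quarters of all $\omega$. By the Sauer–Shelah lemma, these $\omega$ take every sign pattern on some set containing at least half of the triples $(\iota,t,s)$. For such $\omega$, put
$$F_\omega(x^1,\dots,x^p)=\frac1{2C\sqrt m}\sum_{t=1}^kT_\omega(x^1,\dots,x^p,e_t)f_t .$$
Its norm is at most $\prod_q\|x^q\|\le\|x\|^p$. By orthonormality, its value at the unit vector $p^{-1/2}(e_{\iota_1},\dots,e_{\iota_{p-1}},z_{\iota ts})$ is $p^{-p/2}(2C\sqrt m)^{-1}\omega_{\iota ts}f_t$. ∎

A *block design* consists of finitely many levels $j\ge0$, mutually orthogonal subspaces $H_j\subset H$ of dimension $p2^j$, and $N_j$ distinct unit vectors in each $H_j$. The predictor equals each vector of level $j$ with probability $w_j=c_0\pi_j/N_j$, and equals $0$ otherwise.

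**Lemma 4.2.** *If $c_0=c_0(p,a,b)>0$ is small enough, every block design has $\mathbb P(X\ne0)\le\frac12$ and $\mu_i(C_X)\le i^{-b}$. Suppose in addition that $\mathbb E[\|Y\|^2\mid X]\le2$, that $Y=0$ when $X=0$, and that $Y\in\operatorname{span}(f_1,\dots,f_{k_j})$ on level $j$. Then $\mu_i(C_Y)\le i^{-a}$.*

*Proof.* The first claim holds because $\sum_j\pi_j<\infty$. For the others we use $\mu_i(C_Z)\le\frac2i\tau_Z(\lfloor i/2\rfloor)$.

The levels with $p2^{j+1}\le i/2$ span a space of dimension at most $i/2$. The remaining levels have total probability $\lesssim c_0i^{1-b}$, which gives the bound for $X$.

If $\theta>0$, the levels with $k_j>i/2$ satisfy $2^{j\theta}>i/4$. Their total probability is $\lesssim c_0i^{-(b-1)/\theta}\le c_0i^{1-a}$, which gives the bound for $Y$. If $\theta=0$, then $Y\in\mathbb Rf_1$ and $\mathbb E\|Y\|^2\le1$. ∎

**Lemma 4.3.** *Fix a block design, and let $w(x)$ be the probability of a nonzero atom $x$. Suppose that for every choice of signs $\omega=(\omega_x)$ we have $F_\omega(0)=0$ and $F_\omega(x)=h_x\omega_xy_x$, with $\|y_x\|=1$. Suppose also that the conditional law of the noise does not depend on $\omega$. Then every estimator satisfies*
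$$\max_\omega\mathcal E(\hat F)\ge\sum_xw(x)h_x^2\delta_x,\qquad \delta_x=(1-w(x))^n .$$
*If the noise at $x$ is $\frac12\zeta y_x$ with $\zeta$ standard normal, one may take $\delta_x=\frac12\exp(-8nw(x)h_x^2)$ instead.*

*Proof.* Average over $\omega$, pairing sign vectors that differ only at $x$. Let $P_+,P_-$ be the laws of the sample for such a pair. For all $z\in K$,
$$\tfrac12\|z-h_xy_x\|^2+\tfrac12\|z+h_xy_x\|^2\ge h_x^2 .$$
So the mean contribution of $x$ to the risk is at least $w(x)h_x^2\int\min(dP_+,dP_-)$. The two laws agree on the event that $x$ is not observed, which gives the first value of $\delta_x$. In the Gaussian case $\mathcal K(P_+,P_-)=8nw(x)h_x^2$, which gives the second. ∎

**Theorem 4.4.** *For each $\bullet\in\{0,{\rm ind},{\rm het}\}$,*
$$\inf_{\hat F}\sup_{\mathcal M^\bullet}\mathcal E(\hat F)\gtrsim\rho_n^\bullet .$$
*This remains true if the law of $X$ is known and $F$ is required to have the form (1.1).*

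*Proof.* Each construction below uses a single design and polynomials with finitely many input and output coordinates. This gives the last sentence of the theorem.

*No noise.* Use the single level $J$ and the points of Lemma 4.1 with $d=2^J$, $k=k_J$ and $m=1$. Put $Y=F_\omega(X)$. By Lemma 4.2 these laws belong to $\mathcal M^0$. We have $w_J\le\frac12$ and $nw_J\lesssim n2^{-J(b+p-2+\theta)}\lesssim1$, so $(1-w_J)^n\gtrsim1$. Lemma 4.3 gives a risk $\gtrsim\pi_J\asymp n^{-\alpha}$.

*Heteroscedastic noise.* Use all levels $j_0\le j\le J$. For these, $n\lesssim2^{j(b+p-\theta)}$, and so $1\le n\lambda_j\lesssim2^{j(1-\theta)}$. Hence
$$m_j=\min\big\{\lfloor n\lambda_j\rfloor,\lfloor2^j/k_j\rfloor\big\}\asymp n\lambda_j .$$
On $H_j$ apply Lemma 4.1 with $(d,k,m)=(2^j,k_j,m_j)$. Let $F_\omega$ be the sum of the resulting polynomials, each composed with the projection $\Pi_j$ onto $H_j$. Since $p\ge2$, on the unit ball we have
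$$\|F_\omega(x)\|\le\sum_j\|\Pi_jx\|^p\le1 .$$
Let the noise be $\frac12\zeta y_x$ at each nonzero atom $x$, and $0$ at the origin. By Lemma 4.2 these laws belong to $\mathcal M^{\rm het}$. On level $j$ we have $h_x^2\asymp1/m_j$, and by (3.1),
$$nw_jh_x^2\asymp\frac{n\pi_j}{2^{j(p-1+\theta)}(n\lambda_j)^2}=1 .$$
Lemma 4.3 and (3.2) give a risk $\gtrsim\sum_j\pi_j/m_j\asymp\sum_{j=j_0}^Ju_j\asymp\rho_n^{\rm het}$.

*Independent noise.* First let $a=\infty$. In the previous construction every $y_x$ then equals $f_1$, so we may use the noise $\frac12\zeta f_1$ at the origin as well. It is now independent of $X$, and $C_Y$ has rank one and trace at most $3/4$. The same computation gives the scalar bound, including the logarithm when $b=p$.

For finite $a$, the class $\mathcal M^{\rm ind}$ contains both this scalar class and $\mathcal M^0$. Its minimax risk is therefore $\gtrsim n^{-b/(b+p)}+n^{-\alpha}$. ∎

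### 4.2. Lower bound for spectral regularization

**Theorem 4.5.** *For every regularization family satisfying (2.3),*
$$\inf_\lambda\ \sup_{\mathcal M^{\rm ind}}\mathcal E(\hat F_\lambda)\gtrsim n^{-\alpha/(\alpha+\kappa)},$$
*where the infimum is over nonrandom $\lambda$. Consequently, some estimator of the form (2.2) attains the minimax rate on $\mathcal M^{\rm ind}$, or on $\mathcal M^{\rm het}$, if and only if $a\le b$.*

*Proof.* Put $\lambda_*=n^{-1/(\alpha+\kappa)}\ge1/n$. We show that the risk is $\gtrsim\lambda_*^\alpha=n^{-1}\lambda_*^{-\kappa}$.

*Case $\lambda\ge\lambda_*$.* Use the noiseless construction above at a single level $j$. It has $N$ atoms of probability $w\asymp2^{-j(b+p-2+\theta)}$ and amplitude $h=c_p$. By averaging over signs, we can choose $\omega$ so that $U=\sum_i\omega_iy_i\otimes\chi(x_i)$ satisfies $\|U\|_{HS}^2\le(p+1)N$.

Since $tg_\lambda(t)^2\le AB/\lambda$, formula (2.2) gives
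$$\mathbb E\|\hat W_\lambda\|_{HS}^2\le\frac{AB}\lambda\,\mathbb E\|Y\|^2=\frac{AB}\lambda Nwh^2 .$$
Also $\mathbb E\langle\hat F_\lambda(X),F_\omega(X)\rangle=wh\,\mathbb E\langle\hat W_\lambda,U\rangle_{HS}$. Expanding the square and applying Cauchy–Schwarz,
$$\mathcal E(\hat F_\lambda)\ge Nwh^2\Big(1-2\sqrt{(p+1)ABw/\lambda}\Big).$$
Take the least $j$ with $16(p+1)ABw\le\lambda_*$. Then $w\asymp\lambda_*$, and the risk is $\gtrsim\pi_j\asymp\lambda_*^\alpha$.

*Case $\lambda<\lambda_*$.* Take $F=0$ and $\epsilon=\zeta f_1$, and identify $\mathbb Rf_1$ with $\mathbb R$. Use a single level $j$, with $d=2^j$ and the $N=d^p$ atoms
$$x_\iota=p^{-1/2}(e_{\iota_1},\dots,e_{\iota_p}),\qquad\iota\in[d]^p. \tag{4.1}$$
Each has probability $w=c_0d^{1-b-p}$. By (2.3), $tg_\lambda(t)\ge\frac12$ for $t\ge C_1\lambda$, where $C_1=(2D)^{1/\nu}$. Take the largest $j$ with $w\ge\max\{16,2p^pC_1\}\lambda_*$. Then $N\asymp\lambda_*^{-\kappa}$ and $nw\ge16$.

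Let $n_x$ be the number of observations at each of the $N+1$ atoms, including the origin. Define the matrix
$$\Lambda_{xx'}=n^{-1}\sqrt{n_xn_{x'}}\,\langle\chi(x),\chi(x')\rangle .$$
Given the predictors, the vector $(\sqrt{n_x}\,\hat F_\lambda(x))_x$ has the law of $\Lambda g_\lambda(\Lambda)z$, with $z$ standard Gaussian.

Let $\mathcal I$ be the set of nonzero atoms with $|n_x-nw|\le nw/2$. By Chebyshev's inequality, $\mathbb E|\mathcal I|\ge3N/4$. The monomial $x^1_{\iota_1}\cdots x^p_{\iota_p}$ is a coordinate of $\chi(x)$. It equals $p^{-p/2}$ at $x_\iota$ and vanishes at every other atom. Hence
$$\Lambda\succeq\tfrac12p^{-p}w\operatorname{diag}(\mathbf 1_{\mathcal I})\succeq C_1\lambda\operatorname{diag}(\mathbf 1_{\mathcal I}).$$
So the spectral projection $\Pi$ of $\Lambda$ for $[C_1\lambda,\infty)$ has rank at least $|\mathcal I|$, and $\sum_{x\in\mathcal I}\Pi_{xx}\ge2|\mathcal I|-N-1$. We also have $(\Lambda g_\lambda(\Lambda))^2\succeq\Pi/4$, and $w\ge2n_x/(3n)$ on $\mathcal I$. Therefore
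$$\mathcal E(\hat F_\lambda)\ge\frac1{6n}\mathbb E\sum_{x\in\mathcal I}\Pi_{xx}\ge\frac{N/2-1}{6n}\gtrsim n^{-1}\lambda_*^{-\kappa}.$$

*Comparison of rates.* If $a\le b$, Tikhonov regularization is minimax by Theorems 3.2 and 4.4. If $a>b$, then $\theta<1$ and $\alpha+\kappa>1$, so $\alpha/(\alpha+\kappa)<\alpha$. Moreover,
$$(b-\theta)(b+p-2+\theta)-(b-1)(b+p-1)=(1-\theta)(p-1+\theta)>0,$$
which is equivalent to $\alpha/(\alpha+\kappa)<(b-\theta)/(b+p-\theta)$. Thus $n^{-\alpha/(\alpha+\kappa)}$ exceeds both $\rho_n^{\rm het}$ and $\rho_n^{\rm ind}$ by a power of $n$. ∎

**Remark 4.6.** The dependence on the response disappears if we add the Hilbert–Schmidt constraint $F=W\chi$ with $\|W\|_{HS}\le1$. Both noisy classes then have the rate $n^{-1/(1+\kappa)}$ for every $a$. Indeed, the proof of Theorem 3.1 with $r=0$ gives the upper bound $\lambda+n^{-1}\lambda^{-\kappa}$. For the lower bound, apply Lemma 4.3 to the atoms (4.1), with $d\asymp n^{1/(b+2p-1)}$, noise $\frac12\zeta f_1$ and
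$$F_\omega(x)=d^{-p/2}\sum_\iota\omega_\iota x^1_{\iota_1}\cdots x^p_{\iota_p}f_1 .$$
So, on the same class of designs, a functional response is free under the Hilbert–Schmidt norm and has the cost given in Corollary 3.3 under the supremum norm.
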